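# Memorization Capacity of Deep ReLU Networks on Separated Data via Iterated Additive Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must a ReLU network be to memorize every set of $N$ points that are pairwise $\delta$ apart? We answer this by solving a more general fine-tuning problem, in which $K$ separated points carry labels in $\{0,\dots,C-1\}$ and at most $N$ labels are nonzero. Apart from $d$ weights that read the input, the optimal number of parameters is
$$\Theta\Big(\min\Big\{N,\ \sqrt{N\log(CK/N)}+\log(1/\delta)\Big\}\Big).$$
For fully-connected networks of large width $W$ and large depth $L\le W^{O(1)}$, we find a sharp threshold at $\delta=W^{-(1+o(1))L}$, where the binary memorization capacity drops from $\Theta(W^2L^2\log W)$ to $\Theta(W^2L)$. When $\delta=W^{-o(L)}$ and $L=W^{o(1)}$, we show that the capacity is $(\frac12+o(1))W^2L^2\log_2W$. Our networks are sums of side networks, each of which sets some labels without disturbing any other sample.

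## 1 Introduction

Networks with $O(N)$ parameters can fit $N$ samples [Baum, 1988; Yun et al., 2019], and this order is necessary if the inputs can be arbitrarily close [Sontag, 1997]. For $\delta$-separated inputs, depth helps. Vardi et al. [2022] use $O(\sqrt{N\log N})$ parameters when $1/\delta$ is polynomial in $N$, against a lower bound of $\Omega(\sqrt N)$. Siegel [2023b] shows that $\Omega(N)$ parameters are needed when $1/\delta$ is exponential in $N$. In terms of width and depth, the recent construction of Yang and Yang [2026] has
$$W^2L^2\log W=O\big(N(\log(1/\delta)+\log C)\big). \tag{1}$$
These bounds leave the capacity undetermined. The constructions pay for the location of every sample, while the counting lower bound charges only for its label.

We close this gap with an idea from the theory of fine-tuning. Sohn et al. [2024] add a side network to a frozen model in order to change $N$ labels among $K$. They show that its size is governed by the number of changed labels, because each run of unchanged samples can be replaced by its two endpoints. This suggests memorizing in stages, with each stage correcting half of the labels that are still wrong. The stages become geometrically cheaper, and none has to store the inputs. The induction needs the following common generalization of memorization and fine-tuning.

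**Definition 1.1 (Task).** Let $1\le N\le K$, $K\ge2$, $C\ge2$ and $0<\delta\le1$. An $(N,K,C,\delta)$-task consists of points $x_1,\dots,x_K$ in the closed unit ball of $\mathbb R^d$ with pairwise distances at least $\delta$, and labels $z_i\in\{0,\dots,C-1\}$, at most $N$ of which are nonzero. A network $g$ *solves* the task if $g(x_i)=z_i$ for all $i$.

Memorization is the case $N=K$. Our contributions are as follows.

- Theorem 4.1 bounds the depth needed at each width. The bounds match for bounded width and for width polynomial in $N$. In particular, the term $N\log(1/\delta)$ in (1) can be deleted at the price of $\log_W(1/\delta)$ extra layers. Corollary 4.2 shows that this price is exact to first order.
- Theorem 5.1 gives the leading constant of the capacity of wide and deep networks. In its regime, the hardest separated dataset is asymptotically no harder to shatter than the easiest dataset.
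- Theorem 6.1 gives the optimal number of parameters over all feedforward architectures, for all $N,K,C,\delta$. For binary memorization in fixed dimension it is $\Theta(\sqrt N)$ if and only if $\log(1/\delta)=O(\sqrt N)$.

## 2 Related Works

**Memorization.** For fixed $d$ and $C$, Park et al. [2021] use $O(N^{2/3}+\log(1/\delta))$ parameters. The idea of first shrinking the range of the inputs at an additive cost is theirs. Combining it with Vardi et al. [2022] would still leave a factor $\sqrt{\log N}$, and would not give a width–depth law. Besides (1), Yang and Yang [2026] prove
$$W^2L^2=\Omega\Big(\max\Big\{\frac{N\log C}{\log (NC)},\ \min\{N,\log^2(1/\delta)\}\Big\}\Big).$$
Our lower bound uses close pairs with different labels, as they and Siegel [2023b] do. We combine these instances with a finer count of sign patterns.

**Fine-tuning and sparse labels.** Sohn et al. [2024] treat real labels without separation, and obtain $\Theta(N)$ neurons with one hidden layer and $\Theta(\sqrt N)$ with two. Lemma 4.4 below is a version of their endpoint argument. Its width–depth trade-off is known for piecewise linear functions [Daubechies et al., 2022]. For inputs on a regular grid, bit extraction [Bartlett et al., 1998, 2019; Shen et al., 2022] stores order $W^2L^2\log W$ bits, and Siegel [2023a] and Yang [2024] encode sparse vectors. Lemma 4.7 adapts these encodings. The difficulty here is to reach the same cost on arbitrary separated inputs.

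**Hashing.** Storing labels without their keys is the retrieval problem [Dietzfelbinger and Pagh, 2008], and passing colliding keys to a further level is a known method for it [Müller et al., 2014]. Manoj and Srebro [2023] and Harel et al. [2024] memorize by searching for the seed of a pseudorandom function, for programs and binary threshold networks respectively. We use such seeds in Section 5.

## 3 Capacity on Separated Data

Let $\sigma(t)=\max\{t,0\}$. Let $\mathcal N(W,L)$ be the class of fully-connected ReLU networks with $L$ hidden layers of at most $W$ neurons, an affine scalar output, and arbitrary real weights.

**Definition 3.1.** Fix $d,N,K,C,\delta$. The *minimum depth* $L^\star$ at width $W$ is the least $L\ge1$ such that every task is solved in $\mathcal N(W,L)$. The *minimum size* $P^\star$ is the least $P$ such that every task is solved by a ReLU network, on some directed acyclic graph, with at most $P$ nonzero weights and biases.

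Logarithms are to base two, and implied constants are absolute unless stated otherwise. We write $\operatorname{frac}(t)=t-\lfloor t\rfloor$ and
$$\ell=\log\frac{CK}{N}\ge1,\qquad B=\log\frac1\delta,\qquad L_{\rm sep}=\frac{B}{\log W},\qquad L_{\rm lab}=\sqrt{\frac{N\ell}{W^2\log W}} .$$

**Remark 1.** Our networks only have to be correct on finitely many inputs. One neuron can therefore carry any number through a layer, after a shift that makes it positive. Depths add under composition. A sum of networks can be computed in parallel, where widths add, or in series, where depths add and the input and partial sum are carried along.

## 4 Capacity of Fully-Connected ReLU Networks

**Theorem 4.1.** There are absolute constants $c_0,c_1>0$ such that the following hold in every dimension $d$.

1. If $W\ge c_0$, then
$$L^\star\le c_0+\min\Big\{\frac{c_0N}{W^2},\ L_{\rm sep}+c_0L_{\rm lab}\Big\}.$$
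2. Let $W\ge2$, $K\delta\le1$ and $0<\varepsilon<1$. Suppose every task is solved in $\mathcal N(W,L)$, and put $\kappa=\min\{W,\log(WL)\}/\log W$. Then
$$L\ge\min\Big\{\frac{c_1\varepsilon N}{\kappa W^2},\ \max\Big\{\frac{(1-\varepsilon)B}{\log(W+1)},\ \frac{c_1L_{\rm lab}}{\sqrt\kappa}\Big\}\Big\}.$$

Thus, if $W\ge c_0$, $K\delta\le1$, and either $W=O(1)$ or $W\ge N^{\Omega(1)}$, then
$$L^\star=\Theta\big(1+\min\{N/W^2,\ L_{\rm sep}+L_{\rm lab}\}\big).$$

The last statement follows because $L^\star=O(N)$, so that $\kappa=O(1)$ at $L=L^\star$. The two parts are proved in Sections 4.1 and 4.2.

**Remark 2.** The factor $\kappa$ is unbounded only when $W$ is unbounded and $L$ is superpolynomial in $W$. We do not remove it there. The same factor separates the VC-dimension bounds of Bartlett et al. [2019]. It does not affect Theorems 5.1 and 6.1.

**Corollary 4.2 (Separation threshold).** Fix $\alpha>0$. Let $W,L\to\infty$ with $L\le W^{O(1)}$, and put $\delta=W^{-\alpha L}$. Let $N^\star$ be the largest $N\le1/\delta$ such that every $(N,N,2,\delta)$-task is solved in $\mathcal N(W,L)$. Then
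$$N^\star=\begin{cases}\Theta(W^2L^2\log W)&\text{if }\alpha<1,\\ \Theta(W^2L)&\text{if }\alpha>1,\end{cases}$$
with constants depending on $\alpha$ and on the exponent in $L\le W^{O(1)}$.

*Proof.* Here $\ell=1$, $\kappa=O(1)$ and $L_{\rm sep}=\alpha L$. Also $1/\delta\ge W^2L^2\log W$ eventually. Part 1 gives $N^\star=\Omega(W^2L)$ for every $\alpha$, and $N^\star=\Omega((1-\alpha)^2W^2L^2\log W)$ for $\alpha<1$.

Part 2 gives $N^\star=O(W^2L^2\log W)$ for every $\alpha$. If $\alpha>1$, then $L<(1-\varepsilon)B/\log(W+1)$ for some fixed $\varepsilon$ and all large $W$. Hence $L\ge c_1\varepsilon N^\star/(\kappa W^2)$. ∎

### 4.1 Proof of Lower Bound on $L^\star$

We use two published facts.

- **(F1)** Let $p_1,\dots,p_m$ be real polynomials of degree at most $k$ in $Q\le m$ variables. Then $(\mathbf 1[p_j>0])_{j\le m}$ takes at most $2(2emk/Q)^Q$ values [Bartlett et al., 2019, Lemma 17].
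- **(F2)** A subset of $\mathbb R^Q$ defined by polynomial inequalities $p_j\ge0$, whose degrees sum to at most $T$, has at most $(2+T)^Q$ connected components [Milnor, 1964, Theorem 3].

An *activation pattern* on a list of inputs records which hidden preactivations are positive on each input. Applying (F1) to $n$ inputs layer by layer loses a factor $n^Q$ in every layer. The next lemma loses it only once. It uses the component-counting method of Warren [1968] and Karpinski and Macintyre [1997].

**Lemma 4.3.** Let $g_\theta$, $\theta\in\mathbb R^Q$, be a ReLU network on a fixed acyclic graph with $U$ hidden neurons, at most $L$ of which lie on any path. Suppose it has at most $A$ activation patterns on any $Q$ inputs. For any $n$ pairs $(x_j,\tau_j)$, the vector $(\mathbf 1[g_\theta(x_j)>\tau_j])_{j\le n}$ takes at most
$$A\,\big(2+Q(U+2)(L+1)\big)^Q\sum_{k\le Q}2^k\binom nk$$
values.

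*Proof.* Pick a witness $\theta$ for each vector that occurs. After raising all thresholds slightly, we may assume that no $f_j(\theta)=g_\theta(x_j)-\tau_j$ vanishes at a witness. Choose numbers $\epsilon_j>0$ smaller than $|f_j|$ at every witness, such that no $\theta$ satisfies $|f_j(\theta)|=\epsilon_j$ for $Q+1$ indices $j$. This is possible because a locally Lipschitz map $\mathbb R^Q\to\mathbb R^{Q+1}$ has an image of measure zero.

For the sign vector $s$ of a witness, let $F_s=\{\theta:s_jf_j(\theta)\ge\epsilon_j\text{ for all }j\}$. These sets are closed, nonempty and pairwise disjoint. Take a point of $F_s$ whose set $I$ of tight constraints is maximal. Then $|I|\le Q$. Put
$$Y=\{\theta:s_jf_j(\theta)=\epsilon_j\text{ for all }j\in I\}.$$
By maximality, the other constraints are strict throughout $F_s\cap Y$. So $F_s\cap Y$ is both open and closed in $Y$, and it contains a component of $Y$. The number of sign vectors is therefore at most the total number of components of the $\sum_{k\le Q}2^k\binom nk$ possible sets $Y$.

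Fix an activation pattern on $(x_j)_{j\in I}$. It expresses all preactivations and outputs as polynomials in $\theta$ of degree at most $L+1$. Impose the corresponding weak sign conditions on the preactivations, and write each equation of $Y$ as two inequalities. This defines a subset of $Y$, since both branches of $\sigma$ agree at zero. At most $A$ such subsets cover $Y$, and (F2) applies to each with $T=Q(U+2)(L+1)$. ∎

All tasks in this subsection lie on the first coordinate axis. We may therefore treat the input as a scalar and take $Q=3W^2L$, adding unused parameters if needed. The trivial bound, and (F1) applied to each layer with $m=QW$, give
$$A\le\min\big\{2^{QWL},\ (2(2eWL)^Q)^L\big\}.$$
Let $\Pi(n)$ be the largest number of vectors on $n$ pairs. For an absolute constant $c$,
$$\Pi(n)\le2^{QE}\sum_{k\le Q}2^k\binom nk,\qquad E=c\kappa L\log W. \tag{2}$$
The sum is at most $(2n+1)^Q$, and at most $(2en/Q)^Q$ when $n\ge Q$.

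Let $c_2\le1/100$ be a small absolute constant. If $Q\ge c_2\varepsilon N/\kappa$, part 2 holds. So assume that
$$Q<c_2\varepsilon N/\kappa. \tag{3}$$

**The cost of the labels.** Take $x_i=i\delta$ for $i\le K$. Form $N$ disjoint blocks of $\lfloor K/N\rfloor$ points and allow at most one nonzero label in each. The number of choices for one block is
$$1+\lfloor K/N\rfloor(C-1)\ge\max\{2,\ CK/(4N)\}\ge2^{\ell/3}.$$
So there are at least $2^{N\ell/3}$ labelings. They are distinguished by comparing each output with the half-integers below $C$. Hence
$$N\ell/3\le\log\Pi(KC)\le Q\ell+Q\log(2eN/Q)+QE\le N\ell/6+QE,$$
where the last step uses $Q\le N/100$. Thus
$$N\ell\le6QE, \tag{4}$$
which gives $L=\Omega(L_{\rm lab}/\sqrt\kappa)$.

**The cost of the separation.** Suppose that $L\log(W+1)\le(1-\varepsilon)B$. Then $E\le c\kappa B$. By (3) and (4), $\varepsilon B\ge1/(6cc_2)\ge4$ if $c_2$ is small.

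Let $R=\lfloor1/(2\delta)\rfloor\ge2^{B-2}$ and $m=\lfloor N/2\rfloor\le R$. Select any $m$ of the $R$ pairs $\{(2j-1)\delta,2j\delta\}$, and label the two points of each selected pair $0$ and $1$. Complete the task with points $-\delta,-2\delta,\dots$ labeled $0$.

A network has at most $S=(W+1)^L$ affine pieces on the line, so $\mathbf 1[g>1/2]$ changes value at most $S$ times. Moreover, $\log(R/S)\ge\varepsilon B-2\ge\varepsilon B/2$. One pattern on the $2R$ grid points can therefore serve at most $\binom Sm\le(S/R)^m\binom Rm$ selections. It follows that
$$m\log(R/S)\le\log\Pi(2R). \tag{5}$$
Since $m\ge N/3$, (2) and (5) give
$$N\varepsilon B/6\le Q(B+2+E)\le(2+c)\kappa QB.$$
This contradicts (3) when $c_2$ is small, and part 2 follows. ∎

### 4.2 Proof of Upper Bound on $L^\star$

A *run* of a finite set $X\subset\mathbb R$ is a set of consecutive elements. A *jump* of a function on $X$ is a pair of neighboring elements at which its values differ. The following bounds depend on neither the size nor the spacing of $X$.

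**Lemma 4.4 (Runs).**

1. Given a partition of $X$ into $n$ runs, there is a layer of at most $2n$ neurons such that every function that is affine on each run is an affine combination of these neurons on $X$.
2. For every integer $p\ge1$, a function on $X$ with at most $n$ jumps can be computed with width $O(p)$ and depth $O(1+n/p^2)$.

*Proof.* For part 1, interpolate linearly through the first and last points of all runs. The interpolant agrees with the function on $X$. It is an affine combination of the neurons $\sigma(t-e)$, where $e$ ranges over these endpoints.

For part 2, write the function as a sum of $O(1+n/p^2)$ functions with at most $p^2$ jumps each, and add them in series. For one summand, partition $X$ into at most $p$ runs, each containing at most $p$ jumps. On the $i$-th run the summand equals
$$\phi_i+\sum_{j=1}^p\gamma_{ij}\big(\sigma(\tau_{ij}(t))-\sigma(\tau_{ij}(t)-1)\big).$$
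Here $\phi_i$ is a constant, and $\tau_{ij}$ is affine and equals $0$ and $1$ at the left and right points of the $j$-th jump. Unused terms have $\gamma_{ij}=0$.

Write $\gamma_{ij}=\gamma_{ij}^+-\gamma_{ij}^-$ with both parts nonnegative, and move these factors inside $\sigma$. For each $j$ this gives four ReLUs whose output signs do not depend on $i$. Their arguments, and $\phi_i$, are affine on each run, so one shared layer supplies them by part 1. Thus two layers of width $O(p)$ compute the summand. ∎

A labeling with $N$ nonzero values has at most $2N$ jumps along any injective linear projection. This already proves $L^\star=O(1+N/W^2)$. The other bound needs four more lemmas.

**Lemma 4.5 (Digits).** Let $s$ range over a finite subset of $[0,1)$, and let $m,w\ge1$ be integers. A network of width $O(2^w+k)$ and depth $\lceil m/w\rceil$ computes $\operatorname{frac}(2^ms)$ and any $k$ given affine forms in the first $m$ binary digits of $s$.

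*Proof.* On each dyadic interval of length $2^{-w}$, the first $w$ digits are constant and $\operatorname{frac}(2^ws)$ is affine. Apply Lemma 4.4.1 repeatedly, carrying the $k$ partial sums. The last layer may read fewer than $w$ digits. ∎

The next lemma applies the sawtooth of Telgarsky [2016] at a random frequency.

**Lemma 4.6 (Folding).** For $W\ge2$, a network of width $W$ and depth $F=\lceil\log_W(3K^3/\delta)\rceil$ maps the points of a task to numbers $s_i\in[0,1]$ with pairwise distances at least $1/(2K^2)$. It reads its input through a single linear form.

*Proof.* Let $G$ be a standard Gaussian vector in the span of the differences $x_i-x_j$. With probability above $1/2$, all $i\ne j$ satisfy $|\langle G,x_i-x_j\rangle|\ge\delta/K^2$. With probability above $1/2$, $\|G\|\le\sqrt{2K}\le K$. Fix $G$ with both properties and put
$$u_i=\big(\langle G/\|G\|,x_i\rangle+2\big)/3\in[1/3,1].$$
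Then $|u_i\pm u_j|\ge\delta/(3K^3)\ge W^{-F}$ for $i\ne j$.

Let $\Delta(u)=\operatorname{dist}(u,2\mathbb Z)$, and draw $\beta$ uniformly from $[0,W^F]$. If $|\tau|\ge W^{-F}$, then $\Pr[\Delta(\beta\tau)<\eta]\le2\eta$. Take $\eta=1/(2K^2)$. By a union bound over $K(K-1)$ values of $\tau$, some $\beta$ satisfies $\Delta(\beta(u_i\pm u_j))\ge\eta$ for all $i<j$. Since
$$|\Delta(u)-\Delta(u')|\ge\min\{\Delta(u-u'),\Delta(u+u')\},$$
the numbers $s_i=\Delta(\beta u_i)$ are separated as required.

On $[0,1]$, the map $u\mapsto\Delta(Wu)$ is a linear combination of the $W$ neurons $\sigma(u-k/W)$, $0\le k<W$. Also $\Delta(W\Delta(u))=\Delta(Wu)$. So $F$ such layers send $\beta u_i/W^F$ to $s_i$. ∎

**Lemma 4.7 (Sparse tables).** Let $1\le n\le M$, and let $v:\{0,\dots,M-1\}\to\{0,\dots,C-1\}$ have at most $n$ nonzero values. Put $a=\lceil\log\lceil M/n\rceil\rceil+\lceil\log C\rceil$. For all positive integers $b,p,w$, the function $v$ can be computed with width $O(p+2^w)$ and depth
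$$O\Big(1+\frac n{bp^2}+\frac{ba}w\Big).$$

*Proof.* Mark the support of $v$ and all multiples of $\lceil M/n\rceil$ in its domain. There are at most $2n$ marks $0=u_1<u_2<\cdots$. Put $u_0=-1$. The *token* $(u_j-u_{j-1}-1,\ v(u_j))$ fits in $a$ bits. Split the tokens into consecutive groups of $b$, padding the last group with tokens $(0,0)$. Encode each group as the binary expansion of one number in $[0,1)$.

Assign an input $u$ to group $i$ if $u_{(i-1)b}<u\le u_{ib}$. The last group also receives all larger inputs. As functions of $u$, the base $u_{(i-1)b}$ and the code of the group have at most $2n/b$ jumps. Lemma 4.4.2 computes them in depth $O(1+n/(bp^2))$.

Now read the code in batches of at most $k=\lceil w/a\rceil\le w$ tokens, using Lemma 4.5. In a batch, each value $v(u_j)$ is an affine form in the digits. So is the offset of $u_j$ from the last position reached before the batch. Two more layers of width $O(k)$ add the terms
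$$\sigma\big(v(u_j)-C|u-u_j|\big)=v(u_j)\,\mathbf 1[u=u_j]$$
to a running sum, whose final value is $v(u)$. There are $\lceil b/k\rceil$ batches of depth $O(ka/w)$ each, for a total of $O(1+ba/w)$. ∎

**Lemma 4.8 (One fine-tuning stage).** Let $t_1,\dots,t_K$ be distinct integers with labels $z_i$. Let $T=\{i:z_i\ne0\}$ and let $M\ge4K$ be an integer. There are $\xi\in[0,1)$, a set $T'\subseteq T$ with $|T'|\ge|T|/2$, and a table $v$ with $|T'|$ nonzero values, such that $h(t)=\lfloor M\operatorname{frac}(\xi t)\rfloor$ satisfies
$$v(h(t_i))=z_i\,\mathbf 1[i\in T']\qquad\text{for all }i\le K.$$

*Proof.* Draw $\xi$ uniformly. For $i\ne j$, the number $\xi(t_i-t_j)$ is uniform modulo one, so $\Pr[h(t_i)=h(t_j)]\le2/M$. Thus each $i$ is alone in its cell, among all $K$ points, with probability at least $1/2$. Fix $\xi$ for which at least half of $T$ is alone, and call this part $T'$. Set $v(h(t_i))=z_i$ for $i\in T'$, and $v=0$ elsewhere. ∎

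**Proof of the upper bound in Theorem 4.1.** For an integer $w\ge1$, put
$$q=2^w,\qquad D=\Big\lceil\sqrt{N\ell/(q^4w)}\Big\rceil,\qquad P_0=q^4D.$$
We solve the task with depth $L_{\rm sep}+O(D)$, using width $W$ for the folding and width $O(q^2)$ elsewhere. Taking the largest $w$ for which this fits in width $W$ gives $q^2=\Theta(W)$ and $D=O(1+L_{\rm lab})$, as required.

If $N\le P_0$, Lemma 4.4.2 with $p=q^2$ solves the task in depth $O(D)$. So assume $N>P_0$, and let $J=\lceil\log(N/P_0)\rceil$. From $N\ell\le P_0Dw$ we obtain
$$2^J\ell\le2Dw,\qquad \log K\le\ell+\log N\le\ell+5w+2\log D. \tag{6}$$
Consequently,
$$H:=1+\frac{\log K}w=O\Big(1+\frac\ell w+\log D\Big)=O(D).$$

*Keys.* Apply Lemma 4.6, and then read the first $m=\lceil\log(4K^2)\rceil$ digits of $s_i/2$. This produces distinct integers $t_i\in[0,2^m)$ in depth $L_{\rm sep}+O(H)$.

*Stages.* Let $M$ be the power of two in $[4K,8K)$. For $r=0,\dots,J-1$, apply Lemma 4.8 to the labels that have not yet been set. This gives
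$$z_i=\sum_{r<J}v_r(h_r(t_i))+z_i', \tag{7}$$
where $v_r$ has at most $N2^{-r}$ nonzero values and $z'$ has at most $N2^{-J}\le P_0$. Lemma 4.4.2 computes $z'$ from the keys with width $O(q^2)$ and depth $O(D)$.

The hash $h_r(t)$ is a linear form in the first $m+\log M$ digits of $\xi_rt/2^m$. It therefore needs width $O(q)$ and depth $O(H)$. For $v_r$, use Lemma 4.7 with
$$n_r=\lceil N2^{-r}\rceil,\qquad b_r=\lceil2^{-r/2}N/P_0\rceil,\qquad a_r=O(\ell+r).$$
Both numbers being rounded exceed one, because $r<J$. For any choice of $p_r$, stage $r$ thus has width $O(p_r+q)$ and depth
$$O\Big(H+2^{-r/2}\frac{q^4}{p_r^2}D+2^{-r/2}(1+r)D\Big). \tag{8}$$

*Case $D\ge w$.* Take $p_r=q^2$ and add the stages in series. The last two terms of (8) sum to $O(D)$. By (6), $J\ell/w\le2D$ and $J\le\log(2D^2)$. Hence $JH=O(D+\log^2(2D))=O(D)$.

*Case $D<w$.* Take $p_r=\lceil2^{-r/4}q^2\rceil$ and add the stages in parallel. Each has depth $O(D)$ by (8). Since $J\le\log(2w^2)=O(q)$, the total width is $O(q^2+Jq)=O(q^2)$.

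In both cases (7) is computed within the stated budget. ∎

## 5 Exact Capacity of Wide and Deep ReLU Networks

By Theorem 4.1, correcting a small fraction of the labels takes only a small fraction of the depth. To find the leading constant, it is therefore enough to build an efficient base network that is right on most samples, and then fine-tune it.

**Theorem 5.1.** Fix $C\ge2$, $\alpha\in[0,1)$ and $\varepsilon>0$. Let $W,L\to\infty$ with $\log L=o(\log W)$. Then the following hold eventually.

1. If $\log(1/\delta)\le(\alpha+o(1))L\log W$ and
$$N\log C\le\Big(\frac{(1-\alpha)^2}2-\varepsilon\Big)W^2L^2\log W,$$
then every $(N,N,C,\delta)$-task, in any dimension, is solved in $\mathcal N(W,L)$.
2. If $d\le W$ and $N\log C\ge(\frac12+\varepsilon)W^2L^2\log W$, then there is no set of $N$ points in $\mathbb R^d$ on which $\mathcal N(W,L)$ realizes all $C^N$ labelings.

Thus, for $\delta=W^{-o(L)}$ and $d\le W$, the threshold for memorizing separated data is
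$$N=\Big(\frac12+o(1)\Big)\frac{W^2L^2\log W}{\log C}.$$

**Remark 3.** Taking $C=2$ and equally spaced points shows that the VC dimension in this regime is also $(\frac12+o(1))W^2L^2\log W$. The factor $\frac12$ arises because a weight can only be decoded by the layers that follow it.

### 5.1 Proof of Lower Bound on the Network Size

We prove part 2 by the layerwise count of Bartlett et al. [2019]. By decreasing $\varepsilon$ and passing to a subset, we may assume $N\le W^2L^2\log W$.

The first $l$ affine maps have at most $Q_l=lW(W+1)$ parameters. Given the activation pattern of the earlier layers, layer $l\le L$ tests the signs of at most $NW$ polynomials of degree at most $l$. The labels are then determined by $NC\le NW$ such tests with $l=L+1$. Eventually $Q_l\le NW$, so (F1) gives
$$N\log C\le\sum_{l=1}^{L+1}\Big(1+Q_l\log\frac{2eN}W\Big)\le\Big(\frac12+o(1)\Big)W^2L^2\log W.$$
This contradicts the assumption on $N$. ∎

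### 5.2 Proof of Upper Bound on the Network Size

We first build a memory in which almost every weight stores one digit for each later layer.

**Lemma 5.2 (Triangular memory).** Let $a(l,r,i,j)\in\{0,\dots,2^w-1\}$ be given for integers $1\le l\le r\le D$ and $1\le i,j\le V$. A network of width $V+O(2^w)$ and depth $D+O(1)$ maps $(l,r,i,i^2,j,j^2)$ to $a(l,r,i,j)$.

*Proof.* Define $V\times V$ matrices by $A^{(0)}=0$ and
$$A^{(l)}_{ji}=\sum_{r=l}^Da(l,r,i,j)\,2^{-w(r-l+1)}\in[0,1).$$
Carry the six inputs through all layers. For $0\le m\le D$, let
$$e_m=\begin{cases}1&m=l-1,\\0&m=l,\\-1&\text{otherwise,}\end{cases}\qquad \rho_m=\begin{cases}i&m<l,\\ j&m\ge l.\end{cases}$$
Each of $e_m$, $\rho_m$, $\rho_m^2$, $\mathbf 1[m=l-1]$ and $|m-r|$ is computed from the carried inputs by $O(1)$ neurons in two layers. For example,
$$\rho_m^2=\sigma\big(i^2-V^2\sigma(m-l+1)\big)+\sigma\big(j^2-V^2\sigma(l-m)\big).$$
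Computing these quantities just before they are needed adds $O(1)$ neurons to each layer.

Layer $m$ contains $V$ memory neurons
$$y_{m,k}=\sigma\big((A^{(m)}y_{m-1})_k+e_m-2(k-\rho_m)^2\big),\qquad y_{-1}=0.$$
The argument is affine in $y_{m-1},e_m,\rho_m,\rho_m^2$. By induction on $m$, the vector $y_m$ vanishes for $m<l-1$ and is the $i$-th unit vector for $m=l-1$. It is $A^{(l)}_{ji}$ times the $j$-th unit vector for $m=l$, and it vanishes for $m>l$.

Alongside these neurons, maintain a register with $s_0=0$ and
$$s_m=\operatorname{frac}(2^ws_{m-1})+\sum_ky_{m,k}-\mathbf 1[m=l-1].$$
By Lemma 4.5, each update uses one layer and $O(2^w)$ neurons. We have $s_m=0$ for $m<l$, and $s_m=\operatorname{frac}(2^{w(m-l)}A^{(l)}_{ji})$ for $m\ge l$. A running sum computes $\sum_m\sigma(s_m-|m-r|)=s_r$. A final layer outputs $\lfloor2^ws_r\rfloor=a(l,r,i,j)$. ∎

We now prove part 1 of Theorem 5.1. By Theorem 4.1 we may assume $N>W^2$. Fix a small $\eta>0$ and then a large integer $b$, both independent of $W$ and $L$. Terms written $O(1)$ below may depend on $b$ and $C$.

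Since $N\le W^{O(1)}$, the following operations take $O(1)$ layers of width at most $W/2$.

- Division with remainder of a number in $[0,W^{O(1)}]$ by a positive integer that does not depend on the input. Rescale and use Lemma 4.5.
- Evaluation of any function on a set of at most $W^2$ integers. Use Lemma 4.4.2.

As in Section 4.2, $(\alpha+o(1))L$ layers produce the separated numbers $s_i$ of Lemma 4.6 and distinct integer keys $t_i=O(N^2)$. We carry $s_i$ to the end.

**Seeds.** Let $M=\lceil N/b\rceil$, and draw $\xi,\xi'$ independently and uniformly from $[0,1)$. The numbers $u_i=\operatorname{frac}(\xi t_i+\xi')$ are uniform and pairwise independent. Give sample $i$ the *bucket* $\lfloor Mu_i\rfloor$ and the *fingerprint* $\lfloor b^2\operatorname{frac}(Mu_i)\rfloor$.

Discard every sample that shares both values with another sample. In expectation this removes at most $N^2/(Mb^2)\le N/b$ samples. Then discard further samples until every bucket has at most $b$. The original load of a bucket has mean and variance at most $b$. So the second step removes at most $M\sqrt b$ samples in expectation.

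Let $k=\lceil b\log C+\log b\rceil$, and independently draw a uniformly random function
$$\Psi:\{0,\dots,2^k-1\}\times\{0,\dots,b^2-1\}\to\{0,\dots,C-1\}.$$
A seed $\omega$ *fits* a bucket if $\Psi(\omega,\cdot)$ maps the fingerprint of each retained sample in the bucket to its label. These fingerprints are distinct, so the probability that no seed fits is at most $(1-C^{-b})^{2^k}\le e^{-b}$.

We can therefore fix $\xi,\xi',\Psi$ and one seed per bucket so that the rule
$$f(x_i)=\Psi(\text{seed of the bucket of }i,\ \text{fingerprint of }i)$$
is wrong on at most $N/b+M\sqrt b+Ne^{-b}\le4N/\sqrt b$ samples.

**The base network.** Put $w=\lfloor\log(W/\log W)\rfloor$ and $D=\lfloor(1-\alpha-2\eta)L\rfloor$. Choose $V=(1-o(1))W$ so that the network of Lemma 5.2 and $O(1)$ carried numbers fit in width $W$. Pack $\lfloor w/k\rfloor$ seeds into each entry of the memory. For large $b$ we have $k\le(1+\eta)b\log C$, so the number of slots is
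$$\Big\lfloor\frac wk\Big\rfloor\frac{V^2D(D+1)}2\ge(1-o(1))\frac{(1-\alpha-2\eta)^2}{2(1+\eta)}\cdot\frac{W^2L^2\log W}{b\log C}.$$
This is eventually at least $M$, provided $\eta$ is small in terms of $\varepsilon$ and $\alpha$.

The two operations above compute the bucket and fingerprint from the key. They split the bucket number into a row, a column, a slot within the entry, and an index of the pair $(l,r)$. From these they produce the six inputs of Lemma 5.2, using $D^2\le W^2$. After the memory is read, they extract the seed from the entry and the slot, which together take at most $w2^w\le W^2$ values, and they evaluate $\Psi$. Thus $f$ is computed from the keys in $D+O(1)$ layers.

**Fine-tuning.** The positive and negative parts of $z_i-f(x_i)$ define two tasks on the inputs $s_i$. Each has separation $1/(2N^2)$ and at most $n=\lceil4N/\sqrt b\rceil\le5N/\sqrt b$ nonzero labels. Since $N\le W^2L^2\log W$, Theorem 4.1 solves each at width $W-2$ and depth
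$$O(1)+c_3L\sqrt{\frac{\log(Cb)}{\sqrt b}},$$
where $c_3$ is absolute. For large $b$, the two side networks together need at most $\eta L+O(1)$ layers. Add the first to $f$ and subtract the second, in series. All labels are now exact, and the total depth is at most
$$(\alpha+o(1))L+D+\eta L+O(1)\le L.\qquad∎$$

## 6 Extension to Arbitrary Architectures

When the architecture is free, the bounds match for all values of the task parameters.

**Theorem 6.1.** Suppose the unit ball of $\mathbb R^d$ contains $K$ points that are pairwise at least $\delta$ apart. Put
$$\Phi=\min\Big\{N,\ \sqrt{N\log(CK/N)}+\log(1/\delta)\Big\}.$$
Then $c\,\Phi\le P^\star\le d+c'\Phi$ for absolute constants $c,c'>0$. The upper bound is attained by a layered network of constant width.

*Proof.* For the lower bound, let $P=P^\star\ge1$, and consider inputs supported on the first $d'$ coordinates. After deleting neurons with no nonzero outgoing weight, a network has at most $P$ hidden neurons. Order them topologically. The positions of the parameters can then be chosen in at most $(P+d'+1)^{2P}$ ways.

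Apply Lemma 4.3 to each choice, with $Q=P$, $U\le P$, $L\le P$ and $A\le2^{P^2}$. As in Goldberg and Jerrum [1995], the total number of patterns on $n$ pairs satisfies
$$\log\Pi(n)=O\big(P(P+\log n+\log d')\big). \tag{9}$$

Rotate a separated set of $K$ points into the first $d'\le K$ coordinates. The count of labelings in Section 4.1, together with $\log(KC)=\ell+\log N$, gives
$$N\ell=O\big(P(P+\ell+\log N)\big).$$
Since $\log N\le2\sqrt{N\ell}$, it follows that
$$P=\Omega\big(\min\{N,\sqrt{N\ell}\}\big). \tag{10}$$

It remains to show $P=\Omega(\min\{N,B\})$. If $K\delta>1$, then $B\le\ell+\log N$. Hence $\min\{N,B\}\le3\min\{N,\sqrt{N\ell}\}$, and (10) suffices.

If $K\delta\le1$, we may assume $N\ge2$ and $B>2P+4$. Use the close pairs of Section 4.1, with $d'=1$. Each neuron at most doubles the number of affine pieces, so (5) holds with $S=2^P$, and $\log(R/S)\ge B/2$. Then (9) gives $\lfloor N/2\rfloor B/2=O(PB)$, so $P=\Omega(N)$.

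For the upper bound, apply Theorem 4.1 with $W=\lceil c_0\rceil$, which gives depth $O(\Phi)$. Both constructions in its proof read the input through one linear form. An initial neuron with $d+1$ parameters computes this form, and every later layer has $O(1)$ parameters. ∎

## 7 Conclusion

Treating memorization as a sequence of additive fine-tuning problems lets a network store labels without storing inputs. This gives the optimal number of parameters for every separation, alphabet size and label sparsity. It also locates the separation threshold $W^{-L}$ and yields the leading constant $\frac12$ for wide and deep networks.

Two refinements remain open: removing the factor $\kappa$ when depth is superpolynomial in width, and finding the leading constant when $\delta=W^{-\alpha L}$ with $0<\alpha<1$, which we place between $(1-\alpha)^2/2$ and $1/2$. Our results concern expressive power with high-precision weights, and make no claim about training.
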